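# Mode-Seeking Without Mode Collapse: A Transport Divergence with No Spurious Local Minima on Separated, Equally Weighted Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The divergence minimized by a generative adversarial network (GAN) appears to force a choice. Mode-seeking divergences put samples on the modes of the data, but have local minima that drop modes. The Wasserstein distance finds the modes more reliably, but is not mode-seeking. We show that the choice can be avoided when $n$ equally weighted, separated modes of radius $r$ in $\mathbb R^m$ are fitted by shifting $n$ components. We construct an optimal transport divergence whose local minima all capture every mode, whatever the shapes of the modes. The required separation, $Cm^{5/2}r$, does not depend on $n$. For data in a ball of radius $R$, a second choice of its parameters is also mode-seeking, and keeps this landscape under separation $Cm^{7/2}nr\log(nR/r)$. With a well-specified model and a further factor of order $nm$ in the separation, randomly initialized gradient descent converges to the true centers with probability one. In contrast, the hybrid divergence of Lipschitz GANs cannot have both properties when $n$ is large and $m\ge2$. For point-mass modes, we find the asymptotically sharp Lipschitz constant at which it acquires mode-dropping local minima.

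## 1 INTRODUCTION

When its discriminator is optimal, a GAN (Goodfellow et al., 2014) minimizes a divergence $d(P,Q)$ between the data distribution $P$ and the model $Q$. Two properties of $d$ are desirable on multi-modal data. For *quality*, a model too simple to represent $P$ should be placed on a mode rather than between modes. For *diversity*, a model that can represent $P$ should not get stuck at a solution that omits a mode.

The standard divergences divide along these lines. Li and Farnia (2023) proved that the Jensen-Shannon (JS) divergence is mode-seeking and that the 1-Wasserstein distance $W_1$ is not. Li, Zhang and Farnia (2024) then studied the fitting of $n$ centers to $n$ equally weighted modes. They showed that mode-seeking $f$-divergences trap local search at solutions with missing modes. For $W_1$, with modes of radius $r$ in dimension $m\ge3$, they showed that randomly initialized gradient descent succeeds with high probability once the separation is large compared with $4^m\sqrt m\,(n!)^2r$.

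That paper leaves three questions:

1. Is the trade-off between quality and diversity seen in its experiments unavoidable?
2. Can a mode-seeking divergence be regularized so that its poor local minima disappear?
3. Does the hybrid of JS and $W_1$, which performs well numerically, already achieve this?

We answer these questions in the same mixture model. The hybrid does not achieve it, but a transport divergence with a simple cost does. The cost of a long trip is its length plus a fixed surcharge, the cost of a short trip is smooth, and a small noise is added to both distributions. A large surcharge makes the divergence mode-seeking. The surcharge also prevents mass from being relayed through chains of modes that are already fitted, which is what allows a separation independent of $n$.

Our contributions, for equally weighted and bounded modes, are:

- A divergence whose local minima all capture every mode under separation $Cm^{5/2}r$, for any number of modes and any mode shapes (Theorem 1).
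- Almost sure convergence of randomly initialized gradient descent, with an explicit iteration bound, for well-specified models under polynomial separation (Theorem 2).
- A choice of parameters, depending on $n,m,r$ and the radius of the data, that is both mode-seeking and free of spurious local minima under separation nearly linear in $n$ (Theorem 3 and Corollary 4).
- A sharp threshold for spurious local minima of hybrid divergences on point masses, and a fixed mode shape for which $W_1$ itself has a collapsed local minimum at every large separation (Theorem 5 and Proposition 6).

## 2 RELATED WORK

**Local optima in mixture fitting.** Separation does not remove the spurious optima of the likelihood (Jin et al., 2016) or of $k$-means (Qian et al., 2020). For transport losses, the closest result is the random-initialization theorem of Li, Zhang and Farnia (2024). Its proof shows that the optimal coupling typically matches whole components, and so it does not cover configurations at which components are split. We use their assignment matrix, and our main task is to analyze those configurations.

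Mena (2026) excludes many-fit-one stationary points of an entropic transport loss for Gaussian mixtures, under a separation that grows with the number of components. Luo and Mixon (2025) prove that balanced $k$-means has no spurious local minima after its objective is averaged over the noise with the assignment held fixed. In our problem the coupling depends on the noise, which can create local minima (Proposition 6).

Favorable results for GAN objectives are known for two univariate Gaussians (Li et al., 2018), for relativistic losses on point clouds (Sun et al., 2020), and for infinitely wide generators (No et al., 2021).

**Mode-seeking divergences and transport costs.** The hybrid divergence is due to Farnia and Tse (2018), and Li and Farnia (2023) established its mode-seeking behavior. Adding noise to both distributions is the instance noise of Sønderby et al. (2017) and Arjovsky and Bottou (2017). The principle that a strict triangle inequality keeps common mass in place comes from Gangbo and McCann (1996). Our second-order estimate is close in spirit to the strong convexity estimates of Delalande and Mérigot (2023), but is proved directly on couplings.

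## 3 PRELIMINARIES

### 3.1 The Mixture Model

Let $p_i,q_j$ be arbitrary probability measures supported in the ball of radius $r$ about the origin of $\mathbb R^m$. We consider

$$P=\frac1n\sum_{i=1}^np_i(\cdot-\mu_i),\qquad Q_\nu=\frac1n\sum_{j=1}^nq_j(\cdot-\nu_j),\qquad \delta=\min_{i\ne i'}\|\mu_i-\mu_{i'}\|,$$

and minimize $d(P,Q_\nu)$ over $\nu=(\nu_1,\dots,\nu_n)$. The model is *well specified* if all $p_i$ and $q_j$ equal one measure $p$. Local minima need not be strict, and a local minimum is *spurious* if it is not global. The letters $C,C_0,C_1$ denote absolute constants.

### 3.2 Wasserstein and Hybrid Divergences

The distance $W_1(P,Q)$ is the infimum of $\mathbb E\|X-Y\|$ over couplings of $P$ and $Q$. For convex $f$ with $f(1)=0$, the $f$-divergence is

$$d_f(P,Q)=\int f\Big(\frac{dP}{dQ}\Big)\,dQ+f'(\infty)P^\perp(\mathbb R^m),$$

where $P^\perp$ is the part of $P$ singular to $Q$. Restricting the discriminator of an $f$-GAN to be $L$-Lipschitz leads to the hybrid divergence

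$$H_L(P,Q)=\inf_{P'}\ \big\{L\,W_1(P,P')+d_f(P',Q)\big\}.$$

### 3.3 The Surcharge Divergence

Fix a width $w>0$ and a surcharge $B\ge2$. Let $\kappa$ be the uniform distribution on $[-a,a]^m$, where $a=2r\sqrt m$. Define

$$c(x)=\min\Big\{w\big(\cosh(\|x\|/w)-1\big),\ \|x\|+Bw\Big\},$$

$$d_{\rm sc}(P,Q)=\inf\big\{\mathbb E\,c(Y-X):\ X\sim P*\kappa,\ Y\sim Q*\kappa\big\}.$$

This divergence is symmetric and jointly convex. It vanishes only when $P=Q$, because the characteristic function of $\kappa$ is nonzero almost everywhere. Kantorovich duality (Villani, 2003) gives it the adversarial form

$$d_{\rm sc}(P,Q)=\sup_D\ \mathbb E_{P*\kappa}[D]-\mathbb E_{Q*\kappa}[D^c],\qquad D^c(y)=\sup_x\{D(x)-c(y-x)\}.$$

## 4 THEORETICAL RESULTS ON SURCHARGE DIVERGENCE MINIMIZATION

For $K\ge1$ and a sufficiently large absolute constant $C_0$, consider the separation condition

$$\mathrm S(K):\qquad w\ \ge\ C_0K\,m^{5/2}\min\{B,nm\}\,r,\qquad \delta\ \ge\ 3w\log(6B).$$

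**Theorem 1.** *Assume $\mathrm S(1)$. For every local minimizer $\nu$ of $d_{\rm sc}(P,Q_\nu)$ there is a permutation $\pi$ such that*

$$\|\nu_j-\mu_{\pi(j)}\|\le6mr\qquad\text{for all }j.$$

*If the model is well specified, then $\nu_j=\mu_{\pi(j)}$ for all $j$, so there are no spurious local minima.*

*In particular, with $B=2$ and $w=2C_0m^{5/2}r$, these conclusions hold for every $n$ as soon as $\delta\ge15C_0m^{5/2}r$.*

*Proof.* See Appendix A.1. □

The modes need not be smooth, connected or identical. For example, $P$ may be the empirical distribution of a data set with $n$ clusters of equal size.

The proof considers a stationary configuration that misses a mode. Some components must then divide their mass among several modes. Changing the proportions changes the force on each such component by a constant amount, and moving the centers along these forces lowers the cost. The surcharge and a dimension count show that the proportions can be changed consistently across all modes. The noise lets us then restore the marginals at a relative price proportional to $r/w$.

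The objective need not be smooth. Even for smooth objectives, gradient descent can take exponentially long to leave saddle points (Du et al., 2017). Here a larger separation makes the negative curvature so strong that the gradient step expands volume near every bad stationary point. This gives a convergence rate without any perturbation of the iterates.

**Theorem 2.** *Let the model be well specified, with $\|\mu_i\|\le R$ and $R\ge w$, and assume $\mathrm S(20nm)$. Draw $\nu_1^{(0)},\dots,\nu_n^{(0)}$ independently and uniformly from the ball of radius $R$, and set*

$$\nu^{(t+1)}=\nu^{(t)}-\eta\,nw\,\nabla_\nu d_{\rm sc}(P,Q_{\nu^{(t)}}),\qquad 0<\eta\le\frac1{20(B+nm)}.$$

*Almost surely, all these gradients exist and $\nu^{(t)}$ converges to a permutation of the true centers. Moreover, for $\beta\in(0,1)$ let*

$$t_\beta=\big\lceil C\eta^{-1}\big(nB(B+R/w)+\log(1/\beta)\big)\big\rceil .$$

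*With probability at least $1-\beta$, there is a permutation $\pi$ such that $\|\nu^{(t)}_j-\mu_{\pi(j)}\|\le w(1-\eta)^{t-t_\beta}$ for all $j$ and all $t\ge t_\beta$.*

*Proof.* See Appendix A.2. □

We next apply the usual test of mode-seeking behavior, which is to fit a model that cannot represent the data.

**Theorem 3.** *Let $P$ have $n$ modes of radius $r$, with arbitrary weights and with $\|\mu_i\|\le R$. Suppose that $R\ge w\ge3000mr$ and $B\ge6nR/w$.*

*(a) Fit a mixture with any finite number of components of radius $r$ and any fixed positive weights. At every global minimizer over the centers, each center lies within $2w\log(6B)$ of some $\mu_i$.*

*(b) Let $Q$ be log-concave with $d_{\rm sc}(P,Q)\le\min_id_{\rm sc}(P,\delta_{\mu_i})$, where $\delta_\mu$ is a point mass. This includes any best log-concave fit and any best, possibly degenerate, Gaussian fit. Then the mean of $Q$ lies within $14n^3w\log(6B)$ of some $\mu_i$, and its standard deviation in every direction obeys the same bound.*

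*Proof.* See Appendix A.3. □

**Corollary 4.** *Take $w=C_0m^{7/2}nr$ and $B=6nR/w$, where $R\ge w$. For every equally weighted mixture of $n$ modes of radius $r$ with $\|\mu_i\|\le R$ and $\delta\ge3w\log(36nR/w)$, the conclusions of Theorems 1 and 3 hold for the same divergence.*

*Proof.* Both sets of hypotheses hold, since we take $C_0\ge3000$. □

If a fixed arrangement of centers is dilated, the errors in Theorem 3 grow only like $\log R$. The error of the best $W_1$ fit can be of order $R$. The surcharge grows with $R$, so this differs from the asymptotic definitions of Li and Farnia (2023), which keep the divergence fixed. The next section shows that allowing the same tuning does not help the hybrid.

## 5 THEORETICAL RESULTS ON HYBRID AND WASSERSTEIN DIVERGENCES

Assume that $f$ is $C^2$ on $(0,\infty)$, with $f''>0$, $f'(0^+)=-\infty$ and $f'(\infty)<\infty$. This covers the JS, reverse-KL and squared Hellinger divergences.

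**Theorem 5.** *Let $\epsilon\in(0,1)$, $n\ge n_0(f,\epsilon)$ and $L,\Delta>0$, and consider well-specified models.*

*(a) Suppose $L\Delta\le(2-\epsilon)f''(1)/n$. For any $n$ distinct point-mass modes whose set of centers has diameter at most $\Delta$, the function $H_L(P,Q_\nu)$ has no spurious local minima.*

*(b) Suppose $L\Delta\ge(2+\epsilon)f''(1)/n$. There is a set of $n$ distinct centers, of diameter at most $\Delta$, such that $H_L(P,Q_\nu)$ has a spurious local minimum for every $p$ of sufficiently small radius. At this minimum, a cluster of $\lceil n/2\rceil$ modes has only $\lceil n/2\rceil-1$ fitted centers within distance $\Delta/2$.*

*(c) Suppose $L\Delta<f'(\infty)-f'(1)$. For point-mass modes whose set of centers has diameter at most $\Delta$, the minimizers of $y\mapsto H_L(P,\delta_y)$ are the geometric medians of the modes.*

*Proof.* See Appendix A.4. □

For $f_{\rm JS}(t)=t\log\frac{2t}{t+1}+\log\frac2{t+1}$, the threshold is $L\Delta=(1+o(1))/n$.

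For large $n$, every $L$ falls under (b) or (c). Under (c), with modes at the vertices of a regular polygon of diameter $\Delta$, the best point mass is the center of the polygon, at distance at least $\Delta/2$ from every mode. Thus for $m\ge2$, no Lipschitz constant provides both properties on all data of a given diameter, even for point-mass modes.

When the modes have positive radius, $W_1$ can itself fail, however large the separation.

**Proposition 6.** *Let $p$ be uniform on $\{-1,1\}\times\{0,1,3\}\subset\mathbb R^2$, and let the true centers be $(-\Delta,0),(0,0),(\Delta,0)$. For all sufficiently large $\Delta$, the configuration*

$$\nu^*=\big((0,1),(0,2),(0,-3)\big)$$

*is a strict local minimizer of $W_1(P,Q_\nu)$ in the well-specified model. The same holds after embedding in any $\mathbb R^m$ with $m\ge2$.*

*Proof.* See Appendix A.5. □

This is consistent with the theorem of Li, Zhang and Farnia (2024), which allows a small probability of failure.

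## 6 CONCLUSION

On separated, equally weighted mixtures, a divergence can be mode-seeking and have no mode-dropping local minima. If only the second property is required, the separation need not depend on the number of modes. Hybrid divergences keep a benign landscape on point masses only when the Lipschitz constant is of order $1/(n\Delta)$ or less, and there they are not mode-seeking.

Theorems 1 and 2 assume bounded modes, equal weights, the correct number of components and an exactly evaluated divergence. They do not address simultaneous updates of the generator and discriminator. We have not optimized the powers of $m$, and we do not know whether the factor $n$ in the width $w$ of Corollary 4 is necessary.

## A Proofs

In A.1–A.3 we rescale so that $w=1$. The measures $p_i*\kappa$ and $q_j*\kappa$ are supported in the ball of radius $r+a\sqrt m\le3mr\le0.001$.

The two branches of $c$ cross at the unique radius $s>0$ with $\cosh s-1=s+B$. Since $B\ge2$, evaluating both sides at $2$ and at $B+1$ gives $2<s<B+1$. Hence

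$$\cosh s<3B,\qquad s\le\log(6B),$$

and $\mathrm S(K)$ implies $\delta\ge3s$.

### A.1 Proof of Theorem 1

Let $F(\nu)=n\,d_{\rm sc}(P,Q_\nu)$. Fix $\nu$ and an optimal coupling, and attach component labels to it:

$$X=\mu_I+\xi',\qquad Y=\nu_J+\xi,\qquad V=Y-X.$$

Here $I$ and $J$ are uniform, $\xi'\sim p_i*\kappa$ given $I=i$, and $\xi\sim q_j*\kappa$ given $J=j$. The assignment matrix $G_{ij}=n\,\mathbb P(I=i,J=j)$ is doubly stochastic. Its rows are modes and its columns are fitted components. We call $(i,j)$ an *edge* if $G_{ij}>0$.

Let $U$ be the gradient at $V$ of a branch of $c$ that is active at $V$, taking the second branch at ties. Then $U$ is a nonnegative multiple of $V$, and $\|U\|\le3B$. The Hessian of the first branch is at most $\cosh\|V\|\le1+\|U\|$. The Hessian of the second is at most $1/s$ where that branch is active. Since $c$ lies below both branches,

$$c(V+z)\le c(V)+\langle U,z\rangle+\tfrac12(1+\|U\|)\|z\|^2+O(\|z\|^3)\tag{1}$$

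as $z\to0$, uniformly over the probability space. Define

$$U_{ij}=\mathbb E[U\mid I=i,J=j],\qquad g_j=\mathbb E[U\mid J=j],\qquad \ell_j=\mathbb E[\|U\|\mid J=j].$$

Keeping the coupling fixed while moving the centers gives

$$F(\nu+h)\le F(\nu)+\sum_j\langle g_j,h_j\rangle+\tfrac12\sum_j(1+\ell_j)\|h_j\|^2+O(\|h\|^3).\tag{2}$$

In particular, $g=0$ at a local minimizer, and $g=\nabla F$ wherever $F$ is differentiable.

The first lemma undoes a small reweighting of a noisy mode by a small displacement. It combines Dobrushin's contraction argument with a coordinatewise rearrangement in the style of Knothe and Rosenblatt.

**Lemma 7.** *Let $\xi=A+Z$, where $\|A\|\le r$ and $Z\sim\kappa$ are independent. Let $k$ be independent of both and uniform on $\{1,\dots,m\}$, and put $\omega=(A,Z,k)$. For every bounded measurable $b$ with $\mathbb Eb(\xi)=0$, there are a bounded scalar $\varphi(\omega)$ and a bounded vector $v(\omega)$ such that:*

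1. *$\mathbb E[\varphi\mid\xi]=b(\xi)$.*
2. *$\mathbb E[(1+t\varphi)\psi(\xi+tv)]=\mathbb E\psi(\xi)$ for all bounded measurable $\psi$, whenever $|t|\,\|\varphi\|_\infty<1$.*
3. *$\|\varphi\|_2\le2\sqrt m\|b\|_2$, $\ \|\varphi\|_\infty\le4m\|b\|_\infty$, and $\|v\|_q\le2a\|\varphi\|_q$ for $q\in\{2,\infty\}$.*

*Proof.* Define the Markov operator $Mu(\xi)=\mathbb E\big[\mathbb E[u(\xi)\mid A]\mid\xi\big]$. It is self-adjoint and positive semidefinite on $L^2$, and it preserves means.

For two values $A,A'$, the conditional laws of $\xi$ have total variation distance at most $\|A-A'\|_1/(2a)\le1/2$. Thus $M$ at least halves the oscillation $\sup u-\inf u$ of any bounded function. The series $u=\sum_{l\ge0}M^lb$ therefore converges uniformly, and

$$u-Mu=b,\qquad \sup u-\inf u\le4\|b\|_\infty.$$

Since $\langle M^lb,b\rangle=O(2^{-l})$, the spectral measure of $b$ is supported in $[0,1/2]$. Hence $\|u\|_2\le2\|b\|_2$.

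Let $u_l=\mathbb E[u(\xi)\mid A,Z_1,\dots,Z_l]$ for $0\le l\le m$, and set

$$\varphi=m(u_k-u_{k-1}),\qquad v=e_k\int_{-a}^{Z_k}\varphi\,dz_k,$$

where the integral holds all other variables fixed.

Averaging $\varphi$ over $k$ gives $u(\xi)-\mathbb E[u(\xi)\mid A]$. Its conditional expectation given $\xi$ is $u-Mu=b$, which proves 1.

The integral of $\varphi$ over $z_k\in[-a,a]$ is zero. So $z_k\mapsto z_k+t\int_{-a}^{z_k}\varphi$ is an increasing bi-Lipschitz bijection of $[-a,a]$ with derivative $1+t\varphi$. A change of variables proves 2.

Orthogonality of martingale differences gives $\mathbb E\varphi^2\le m\|u\|_2^2$, and $|\varphi|$ is at most $m$ times the oscillation of $u$. Finally, $\|v\|$ is at most $2a$ times the average of $|\varphi|$ over $z_k$. This proves 3. □

Call an array $\alpha=(\alpha_{ij})$ on the edges *balanced* if all row and column sums of $(G_{ij}\alpha_{ij})$ vanish. Write

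$$\|\alpha\|_G^2=\sum_{i,j}G_{ij}\alpha_{ij}^2,\qquad y_j=\sum_iG_{ij}\alpha_{ij}U_{ij}.$$

The vector $y_j$ is the rate of change of $g_j$ when the edges are reweighted by $1+t\alpha$.

**Lemma 8.** *Suppose $\ell_j\le3$ for all $j$. For every balanced $\alpha$ and every $h\in\mathbb R^{nm}$, as $t\to0$,*

$$F(\nu+th)+F(\nu-th)-2F(\nu)\le t^2\big(2\langle h,y\rangle+8\|h\|^2+\mathcal E\big)+O(|t|^3),$$

*where $\mathcal E\le C\,am\min\{B\|\alpha\|_G^2,\ nm\|\alpha\|_\infty^2\}$.*

*Proof.* Put $b=\mathbb E[\alpha_{IJ}\mid J,\xi]$ and $b'=\mathbb E[\alpha_{IJ}\mid I,\xi']$. By balance, $b$ has mean zero given $J$, and $b'$ has mean zero given $I$.

Apply Lemma 7 in each column to obtain $(\omega,\varphi,v)$, and in each row to obtain $(\omega',\varphi',v')$. Given $(I,\xi',J,\xi)$, sample $\omega$ and $\omega'$ independently, from their conditional laws given $(J,\xi)$ and $(I,\xi')$ respectively. For small $|t|$, define the positive weight

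$$\rho_t=(1+t\alpha_{IJ})\,\frac{1+t\varphi}{1+tb}\,\frac{1+t\varphi'}{1+tb'}.$$

Integrating out $\omega'$ removes the last factor. Integrating next over $(I,\xi')$ gives $\mathbb E[\rho_t\mid J,\omega]=1+t\varphi$. By Lemma 7, the pair $(J,\xi+tv)$ under the weight $\rho_t$ has the original law of $(J,\xi)$. The same argument applies to the rows. Therefore, under $\rho_t$,

$$(X+tv',\ Y+th_J+tv)$$

is a coupling of $P*\kappa$ and $Q_{\nu+th}*\kappa$.

We bound its cost by (1) with $z=tW$, where $W=h_J+v-v'$. The term $\mathbb E[\rho_tc(V)]=\mathbb E[(1+t\alpha_{IJ})c(V)]$ is exactly affine in $t$. Also $\rho_t=1+t\dot\rho+O(t^2)$ uniformly, with

$$\dot\rho=\alpha_{IJ}+(\varphi-b)+(\varphi'-b').$$

Adding the bounds for $t$ and $-t$ shows that the second difference of $F$ is at most

$$t^2\,n\,\mathbb E\big[2\dot\rho\langle U,W\rangle+(1+\|U\|)\|W\|^2\big]+O(|t|^3).$$

Both $\varphi-b$ and $\varphi'-b'$ have mean zero given $(I,\xi',J,\xi)$. Hence $n\,\mathbb E[\dot\rho\langle U,h_J\rangle]=\langle h,y\rangle$. Using $\|W\|^2\le2\|h_J\|^2+2\|v-v'\|^2$ and $\ell_j\le3$, we obtain the claimed inequality with

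$$\mathcal E=2n\,\mathbb E\big[\|U\|\,|\dot\rho|\,\|v-v'\|+(1+\|U\|)\|v-v'\|^2\big].$$

We estimate $\mathcal E$ in two ways, using $a\le1$. First, Lemma 7 and conditional Jensen give

$$n\,\mathbb E\dot\rho^2\le Cm\|\alpha\|_G^2,\qquad n\,\mathbb E\|v-v'\|^2\le Ca^2m\|\alpha\|_G^2.$$

With $\|U\|\le3B$ and Cauchy–Schwarz, this yields $\mathcal E\le CamB\|\alpha\|_G^2$. Second, pointwise,

$$|\dot\rho|\le Cm\|\alpha\|_\infty,\qquad\|v-v'\|\le Cam\|\alpha\|_\infty.$$

With $\mathbb E\|U\|\le3$, this yields $\mathcal E\le Cam^2n\|\alpha\|_\infty^2$. □

Call $\nu$ *matched* if $\max_j\|\nu_j-\mu_{\pi(j)}\|\le1$ for some permutation $\pi$.

**Lemma 9.** *Suppose $\delta\ge3s$, $\nu$ is not matched, and $\|g_j\|\le0.1$ for all $j$. Then $\ell_j\le3$ for all $j$, and there is a balanced $\alpha$ with*

$$\|\alpha\|_G^2\le3,\qquad\|\alpha\|_\infty\le2,\qquad\|y\|\ge\frac1{4\sqrt m}.$$

*Proof.* **Step 1: the size of the forces.** On the event $\{I=i,J=j\}$, the vector $V$ is within $0.002$ of $\nu_j-\mu_i$. If $\|\nu_j-\mu_i\|>1$ and $e$ is the direction of $\nu_j-\mu_i$, it follows that on this event

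$$\langle U,e\rangle\ge0.99\|U\|\ge0.99.\tag{3}$$

For each $j$, at most one mode $i$ satisfies $\|\nu_j-\mu_i\|\le s+1/2$. On all other edges of column $j$ we have $\|U\|=1$. If the exceptional mode is within distance $1$, then $\|U\|\le\sinh1.002<2$ on its edge. Otherwise (3) gives

$$0.99\,\mathbb E[\|U\|\mathbf 1_{I=i}\mid J=j]\le\|g_j\|+1.$$

In every case $\ell_j\le3$.

**Step 2: fitted modes do not form chains.** Say that column $j$ is *settled at $i$* if $\|\nu_j-\mu_i\|\le1$ and $G_{ij}>1/2$, and then call row $i$ *occupied*. This is a bijection between settled columns and occupied rows. The set $S$ of unsettled columns is nonempty because $\nu$ is not matched. There are exactly $|S|$ unoccupied rows.

We claim that a settled column has no edge to an occupied row other than its own. Suppose that $j$ is settled at $i$, and that $G_{ij'}>0$ for a settled column $j'\ne j$. Then $G_{ij}<1$, so column $j$ has an edge to some row $i'\ne i$.

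Choose points $(x,z')$ and $(x',z)$ in the support of $(X,Y)$, coming from the edges $(i,j')$ and $(i',j)$ respectively. Both pairs have length at least $\delta-1.002>s$, while $\|x-z\|\le1.002$. The support of an optimal coupling is $c$-cyclically monotone (Gangbo and McCann, 1996), so exchanging partners cannot lower the cost:

$$\begin{aligned}2B+\|x-z'\|+\|x'-z\|&\le c(x-z)+c(x'-z')\\&\le(\cosh1.002-1)+B+\|x'-z\|+\|z-x\|+\|x-z'\|.\end{aligned}$$

This gives $B<1.6$, a contradiction.

**Step 3: one direction in each unsettled column.** Let $j\in S$. At least half of column $j$ lies on edges with $\|\nu_j-\mu_i\|>1$. By (3),

$$\sum_iG_{ij}\|U_{ij}-g_j\|\ge0.495-0.1=0.395.$$

A uniformly random unit vector $\theta$ satisfies $\mathbb E|\langle\theta,x\rangle|\ge\sqrt{2/(\pi m)}\,\|x\|$. Hence some unit vector $\theta_j$ has

$$\sum_iG_{ij}|\langle\theta_j,U_{ij}-g_j\rangle|\ge\frac1{4\sqrt m}.$$

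Let $\sigma_{ij}$ be the sign of $\langle\theta_j,U_{ij}-g_j\rangle$, minus the $G$-weighted average of these signs in column $j$. Then $|\sigma_{ij}|\le2$, and

$$\sum_iG_{ij}\sigma_{ij}=0,\qquad\sum_iG_{ij}\sigma_{ij}^2\le1,\qquad\Big\langle\theta_j,\sum_iG_{ij}\sigma_{ij}U_{ij}\Big\rangle\ge\frac1{4\sqrt m}.\tag{4}$$

**Step 4: balancing the rows.** For $\tau\in\mathbb R^S$, put $\alpha_{ij}=\tau_j\sigma_{ij}$ in the unsettled columns.

Now let $j$ be settled at $i$, and write $\zeta=1-G_{ij}<1/2$. If $\zeta=0$, set $\alpha_{ij}=0$. Otherwise define

$$\bar\alpha=\frac1\zeta\sum_{j'\ne j}G_{ij'}\alpha_{ij'},\qquad\alpha_{ij}=-\frac{\zeta\bar\alpha}{1-\zeta},\qquad\alpha_{i'j}=\bar\alpha\quad(i'\ne i).$$

By Step 2, the sum involves only unsettled columns, so $\alpha$ is well defined and linear in $\tau$. All columns and all occupied rows are now balanced.

The unoccupied rows impose $|S|$ homogeneous linear equations on $\tau$. These equations sum to zero identically, because the row sums and the column sums have the same total. There is therefore a solution with $\sum_j\tau_j^2=1$.

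For this solution, $\|\alpha\|_\infty\le2$. By (4), the unsettled columns contribute at most $1$ to $\|\alpha\|_G^2$. A column $j$ settled at $i$ contributes

$$\frac{\zeta\bar\alpha^2}{1-\zeta}\le2\sum_{j'\ne j}G_{ij'}\alpha_{ij'}^2.$$

Different settled columns use different rows, so $\|\alpha\|_G^2\le3$. Finally, (4) gives $\|y\|^2\ge\sum_{j\in S}\tau_j^2/(16m)=1/(16m)$. □

**Lemma 10.** *Assume $\mathrm S(K)$. If $\nu$ is not matched and $\|g_j\|\le0.1$ for all $j$, there is $h\ne0$ such that*

$$F(\nu+th)+F(\nu-th)-2F(\nu)\le-Kt^2\|h\|^2+O(|t|^3).$$

*Proof.* Take $\alpha$ from Lemma 9, and let

$$h=-\lambda\frac{y}{\|y\|},\qquad\lambda=\frac1{4\sqrt m\,(K+8)}.$$

Then $2\langle h,y\rangle\le-2(K+8)\lambda^2$. Since $a=2r\sqrt m$, Lemma 8 and $\mathrm S(K)$ give

$$\mathcal E\le C_1m^{3/2}r\min\{B,nm\}\le\frac{C_1}{C_0Km}\le\frac1{16m(K+8)}=(K+8)\lambda^2,$$

provided $C_0\ge144C_1$. Thus $2\langle h,y\rangle+8\|h\|^2+\mathcal E\le-K\lambda^2$. □

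**Lemma 11.** *Suppose $\delta\ge3s$ and $\max_j\|\nu_j-\mu_j\|\le3/2$. Then $I=J$ almost surely in every optimal coupling. If the model is well specified, then*

$$F(\nu)=\sum_j\big(\cosh\|\nu_j-\mu_j\|-1\big).$$

*Proof.* A pair with $I=J$ costs at most $\cosh1.502-1<2$. A pair with $I\ne J$ has length greater than $s$, so it costs more than $B\ge2$. Row $j$ and column $j$ have the same off-diagonal mass, $1-G_{jj}$. Pairing these two parts with each other, for every $j$, would strictly lower the cost unless $G$ is the identity.

On the diagonal pairs, $c$ equals the convex function $\cosh\|x\|-1$. In the well-specified model, $\mathbb E[V\mid J=j]=\nu_j-\mu_j$. Jensen's inequality gives the formula as a lower bound, and the coupling $\xi=\xi'$ attains it. □

To finish the proof of Theorem 1, let $\nu$ be a local minimizer. Then $g=0$ by (2), and Lemma 10 shows that $\nu$ is matched. After relabeling, Lemma 11 gives $I=J$.

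If $\|\nu_j-\mu_j\|>6mr$, then $\langle V,\nu_j-\mu_j\rangle>0$ throughout column $j$. The same is then true of $U$, contradicting $g_j=0$. In the well-specified model, the formula of Lemma 11 holds near $\nu$, and its only stationary point is $\nu=\mu$. □

### A.2 Proof of Theorem 2

Put $N=nm$. The update is $T(\nu)=\nu-\eta\nabla F(\nu)$.

**Regularity.** Near each point, $c$ is the minimum of its active branches, whose Hessians are less than $3B$. Thus $c(x)-\frac{3B}2\|x\|^2$ is concave. Taking expectations and an infimum over couplings shows that $F(\nu)-\frac{3B}2\|\nu\|^2$ is concave.

By Alexandrov's theorem, there is a Borel set $\mathcal D$ of full measure on which $F$ has a second-order expansion and $\nabla F$ has approximate derivative $\nabla^2F$. Since $3B\eta\le1/2$,

$$\|T\nu-T\nu'\|\ge\tfrac12\|\nu-\nu'\|\qquad(\nu,\nu'\in\mathcal D).$$

So $T$ is injective on $\mathcal D$, and preimages of null sets are null. Almost every orbit therefore stays in $\mathcal D$. The area formula for injective, approximately differentiable maps (Ambrosio et al., 2008, Section 5.5) gives, for Borel $\psi\ge0$,

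$$\int_{\mathcal D}\psi(T\nu)\,\mathcal J(\nu)\,d\nu\le\int\psi(\nu)\,d\nu,\qquad\mathcal J=\det(\mathrm{Id}-\eta\nabla^2F).\tag{5}$$

**Steps with a large gradient are few.** Semiconcavity gives $F(T\nu)\le F(\nu)-\frac\eta2\|\nabla F(\nu)\|^2$. Initially $F\le F_0:=n(3R+B)$. Hence at most $200F_0/\eta$ steps have $\|\nabla F\|>0.1$. At these steps, as everywhere on $\mathcal D$,

$$\mathcal J\ge(1-3B\eta)^N\ge e^{-6B\eta N}.$$

**All other unmatched steps expand volume.** Suppose $\nu\in\mathcal D$ is not matched and $\|\nabla F(\nu)\|\le0.1$. By (2) and Lemma 9, every eigenvalue of $\nabla^2F$ is at most $4$. By Lemma 10, one eigenvalue is at most $-20N$. Since $20\eta N\le1$,

$$\mathcal J\ge(1-4\eta)^{N-1}(1+20\eta N)\ge e^{-8\eta N}e^{10\eta N}=e^{2\eta N}.$$

**Comparing volumes.** Let $E_t$ be the set of initializations for which none of $\nu^{(0)},\dots,\nu^{(t-1)}$ is matched. Almost everywhere on $E_t$,

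$$\prod_{l<t}\mathcal J(\nu^{(l)})\ge\exp\big(2\eta Nt-1400BNF_0\big).$$

The bound $c(x)\ge\|x\|-1/2$ shows that every iterate satisfies $\|\nu_j\|\le R+1+F_0\le2F_0$ for all $j$. Apply (5) $t$ times, starting from the indicator of this region, and divide by the volume of the initialization region. This gives

$$\mathbb P(E_t)\le(2F_0/R)^N\exp\big(1400BNF_0-2\eta Nt\big)\le\exp\big(N(1402BF_0-2\eta t)\big).$$

The right side is at most $\beta$ at $t=t_\beta$, and tends to zero as $t\to\infty$.

Once an iterate is matched, Lemma 11 shows that each center moves straight toward its mode. Its distance $x\le1$ becomes $x-\eta\sinh x\in[0,(1-\eta)x]$. The iterates therefore remain matched and converge at the stated rate. □

### A.3 Proof of Theorem 3

Consider a component centered at $\mu_i$ that has at least a fraction $1/n$ of its mass coupled to mode $i$. Its pairs with mode $i$ cost at most $1$, and its other pairs cost at most $B+2R+1$. Since $R\ge1$ and $B\ge6nR$, its average cost is at most

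$$\Big(1-\frac1n\Big)B+3R\le\Big(1-\frac1{2n}\Big)B.\tag{6}$$

(a) Suppose that a center $\nu_j$ is farther than $s+1$ from every $\mu_i$. Then every pair involving component $j$ costs more than $B$. In an optimal coupling, at least a fraction $1/n$ of this component is coupled to a single mode $i$. Move $\nu_j$ to $\mu_i$, keeping the joint law of the labels and noises. By (6), the cost strictly decreases. The claim follows because $s+1\le2\log(6B)$.

(b) Applying (6) to the heaviest mode gives $d_{\rm sc}(P,Q)\le(1-\frac1{2n})B$. An optimal coupling therefore has $\|Y-X\|<s$ with probability at least $1/(2n)$. It follows that $Q$ gives mass at least $1/(2n^2)$ to the ball of radius $s+1$ about some $\mu_i$.

One-dimensional marginals of $Q$ are log-concave. A log-concave density on the line with standard deviation $\sigma>0$ is bounded by $1/\sigma$ (Lovász and Vempala, 2007). Hence $\sigma\le4n^2(s+1)$ in every direction.

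Chebyshev's inequality, in the direction from $\mu_i$ to the mean of $Q$, now bounds their distance by

$$(s+1)+\sqrt2\,n\cdot4n^2(s+1)\le7n^3(s+1)\le14n^3\log(6B).\qquad\square$$

### A.4 Proof of Theorem 5

Subtracting a multiple of $t-1$ from $f(t)$ does not change $d_f$, so assume $f'(1)=0$. Then $f_\infty:=f'(\infty)>0$. For point-mass modes,

$$F(\nu):=nH_L(P,Q_\nu)=\min_\gamma\Big\{L\sum_{i,j}\gamma_{ij}\|\mu_i-\nu_j\|+\sum_jf(z_j)+f_\infty\Big(n-\sum_jz_j\Big)\Big\}.\tag{7}$$

Here $\gamma\ge0$ has row sums at most $1$, and $z_j=\sum_i\gamma_{ij}$. Indeed, mass of $P'$ outside the fitted centers pays $f_\infty$ wherever it lies, so it need not be transported. Coinciding points do not affect the formula, because $f'<f_\infty$ and because equal sharing among coinciding centers is optimal by convexity.

**(a)** Let $\nu$ be a local minimizer, and choose an optimal $\gamma$ with minimal support. The support is a forest in the bipartite graph of rows and columns. Otherwise, shifting mass around a cycle would preserve all margins and, in one of the two directions, remove an edge without increasing the cost.

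Since $f'(0^+)=-\infty$, every $z_j$ is positive. Each $\nu_j$ locally minimizes the convex function $y\mapsto\sum_i\gamma_{ij}\|\mu_i-y\|$, so it minimizes this function globally and lies in the convex hull of the modes. Thus all distances in (7) are at most $\Delta$.

If a row sum were less than $1$, some $z_j$ would be less than $1$. Adding mass between that row and that column would change the cost at rate at most $L\Delta-f_\infty$, which is negative for large $n$. So all row sums equal $1$, and the $z_j$ average to $1$.

Moving mass from column $j$ to column $j'$ shows that $f'(z_j)-f'(z_{j'})\le L\Delta$. For large $n$, the $z_j$ therefore lie in an interval of length $(2-\epsilon/2)/n$ that contains $1$. For every set $\mathcal T$ of columns,

$$\Big|\sum_{j\in \mathcal T}(z_j-1)\Big|\le\frac{|\mathcal T|(n-|\mathcal T|)}n\cdot\frac{2-\epsilon/2}n\le\beta:=\frac12-\frac\epsilon8.\tag{8}$$

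Fix a column $j$. Deleting it splits its tree into branches, one for each edge $(i,j)$. Let $\mathcal T_i$ be the set of columns in the branch of $i$, and let $k_i$ be the number of rows in that branch minus $|\mathcal T_i|$. Conservation of mass gives

$$\gamma_{ij}=k_i-\sum_{j'\in \mathcal T_i}(z_{j'}-1).$$

The sets $\mathcal T_i$ are disjoint. By (8), the edges with $k_i\le0$ have total mass at most $\beta$, and any two edges with $k_i\ge1$ would have total mass at least $2-\beta$.

For large $n$ we have $2\beta<z_j<2-\beta$. Hence exactly one edge has $k_i\ge1$. It carries more than half of column $j$, which forces the weighted median $\nu_j$ to equal $\mu_i$. Its mass is also at least $1-\beta>1/2$, so different columns select different modes. Therefore $Q_\nu=P$.

**(b)** Put $k=\lfloor n/2\rfloor$, $k'=n-k$ and $\Delta'=\frac{2+\epsilon/2}{2+\epsilon}\Delta$. First place $k$ modes at a point $u$ and $k'$ modes at a point $u'$, with $\|u-u'\|=\Delta'$. Let $\nu^*$ have $k+1$ centers at $u$ and $k'-1$ centers at $u'$.

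At $\nu^*$, an optimal plan assigns all the mass, since $f'<f_\infty$. It has equal column sums within each group, and it moves mass between the groups in at most one direction. The net mass $x$ sent from the modes at $u'$ to the centers at $u$ minimizes the convex function

$$(k+1)f\Big(1-\frac{1-x}{k+1}\Big)+(k'-1)f\Big(1+\frac{1-x}{k'-1}\Big)+L\Delta'|x|.$$

For $0\le x\le1/2$, the derivative of the first two terms is $-(4+o(1))(1-x)f''(1)/n$. It is negative at $0$. At $x_0=\frac12-\frac\epsilon{16}$, the derivative of the whole function is at least $(\epsilon/4-o(1))f''(1)/n>0$. Thus $0\le x<x_0$ for large $n$, and all column sums exceed $1-\epsilon/16$.

By compactness, every optimal plan at a sufficiently close $\nu$ also has crossing mass at most $x_0$ and column sums at least $1-\epsilon/16$. Using that same plan at $\nu^*$, the triangle inequality gives

$$F(\nu)-F(\nu^*)\ge L\sum_j(z_j-2x_0)\|\nu_j-\nu_j^*\|\ge\frac{L\epsilon}{16}\sum_j\|\nu_j-\nu_j^*\|.$$

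So $\nu^*$ is a strict local minimizer, and $F(\nu^*)>0$. Fix a closed ball about $\nu^*$, of radius at most $\Delta/6$, on which this inequality holds.

Moving all the mass of $P$ and of $Q$ by at most $\rho$ changes $H_L(P,Q)$ by at most $2L\rho$. For $P$, this is the triangle inequality for $W_1$. For $Q$, apply the Markov kernel that moves $Q$ to $P'$ as well, and use the data-processing inequality for $d_f$.

Now separate the coinciding modes slightly, and give them any shape $p$ of sufficiently small radius. The objective changes by a uniformly small amount. Its minimum over the fixed ball remains positive and is attained in the interior. Since $\Delta'>5\Delta/6$, this local minimizer has the stated properties.

**(c)** As in (7),

$$H_L(P,\delta_y)=\min_{\gamma\in[0,1]^n}\Big\{\frac Ln\sum_i\gamma_i\|\mu_i-y\|+f(z)+f_\infty(1-z)\Big\},\qquad z=\frac1n\sum_i\gamma_i.$$

The optimal $z$ is positive, so projecting an exterior $y$ onto the convex hull of the modes strictly lowers the value. Inside the hull, the derivative in $\gamma_i$ is at most $(L\Delta-f_\infty)/n<0$. Thus all $\gamma_i$ equal $1$ there, and $H_L(P,\delta_y)=\frac Ln\sum_i\|\mu_i-y\|$. □

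### A.5 Proof of Proposition 6

Each distribution consists of 18 equal atoms, so $18W_1$ is the minimum cost of an assignment. At $\nu^*$, the three components have atoms with first coordinate $\pm1$ and heights

$$\{1,2,4\},\qquad\{2,3,5\},\qquad\{-3,-2,0\}.$$

Two atoms of each component coincide with atoms of the central mode, and these six coincidences cover that mode exactly. Call the other twelve model atoms *free*.

Define $\phi(z)=-3/2$ at the six shared locations, and $\phi(z)=-|z_1|$ at all other atoms. For a model atom $y$ and a data atom $x$, replace the cost $\|y-x\|$ by $\|y-x\|-\phi(y)+\phi(x)$. This changes the cost of every assignment by the same constant. The modified cost is:

- zero for a coinciding pair;
- nonnegative and $O(1/\Delta)$ for a free atom paired with an atom of the outer mode on its own side;
- at least $1/2$ for every other pair.

An assignment using only the first two types exists. For large $\Delta$, every optimal assignment is therefore of this kind. By continuity and finiteness, the same assignments determine $W_1$ near $\nu^*$.

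In such an assignment, move component $j$ by $h_j$. Its two coinciding pairs increase the cost by $2\|h_j\|$. Two of its free atoms go left and two go right, so the four unit directions sum to $O(1/\Delta)$. By convexity of the norm, these four pairs decrease the cost by at most $O(1/\Delta)\|h_j\|$. The total change is at least $(2-O(1/\Delta))\sum_j\|h_j\|$, which is positive for $h\ne0$ when $\Delta$ is large. □
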